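# Simplex Algorithm for Countable-state Average-cost Markov Decision Processes, with Exponential Error Bounds for Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Markov decision processes (MDPs) with countably many states, finitely many actions and nonnegative unbounded costs under the long-run average criterion. For discounted problems, Lee, Epelman, Romeijn and Smith gave a convergent simplex algorithm whose iterations are finite and whose policies improve monotonically. Their analysis needs a contraction shared by all policies, which average-cost queueing problems lack.

We assume instead that one stable policy and a Lyapunov function for it are known, that no action lowers this function faster than in proportion to time and cost, and that a reachability and unichain condition holds. We prove strong duality for the countably-infinite linear programs (CILPs) of the MDP and give a simplex algorithm with finite iterations. Its policies are all stable, and their costs converge monotonically to the value of the CILPs. When costs tend to infinity with the state, this value is the optimal average cost.

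The assumptions hold for open Markovian queueing networks with linear holding costs, optional idling and spare capacity. For these networks we prove that the error decays exponentially in the truncation level, with no hypothesis on the optimal policy. For a fixed network, an $\epsilon$-optimal policy is therefore computable in time polynomial in $\log(1/\epsilon)$. For multiclass scheduling in balanced heavy traffic with load $\rho$, it suffices to pivot at states with $O\big((1-\rho)^{-1}\log\frac{1}{(1-\rho)\epsilon}\big)$ jobs.

## 1 Introduction

Scheduling and routing problems in queueing networks are usually modeled as MDPs with unlimited buffers and judged by their long-run average holding cost. In such an MDP, a controller in state $s$ of a countable set $\mathcal S$ picks an action $a$ from a finite set $\mathcal A$, pays $c(s,a)\ge0$, and moves to state $t$ with probability $p(t|s,a)$.

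A stable policy is often easy to write down, but an optimal one rarely is. The usual remedy is to solve a finite truncation. One must then ask whether the computed policy is stable in the original model, whether it improves on the policy already in use, and how large the truncation must be. This paper addresses these three questions.

### 1.1 Motivation and Contribution

Lee, Epelman, Romeijn and Smith [11] developed a simplex algorithm for countable-state discounted MDPs. Each of its pivots uses finitely many data and is certified to improve the policy in the infinite model. They closed by asking which features of their assumptions make the approach work.

Those assumptions bound the value of every policy by a multiple of one weight function. No such bound exists in average-cost queueing control, where many policies have infinite cost. The basic principle of the simplex method can also fail: a policy may have no improving pivot and still be suboptimal (Example 3).

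We show that neither discounting nor a bound over all policies is needed. Our results are the following.

1. **Convergence.** Under Assumptions A1–A3, which require stability of only one policy, strong duality holds. A finitely implementable simplex algorithm converges monotonically to the optimal value of the CILP (Theorems 3.2 and 4.3). If costs tend to infinity with the state, no policy of any kind does better than this value (Proposition 3.3).

2. **Rate for queueing networks.** For the networks of Example 1, restricting attention to states with at most $N$ jobs causes an error exponentially small in $N$, with explicit constants (Theorem 5.1). For a fixed network with $d$ buffers, one version of the algorithm reaches accuracy $\epsilon$ in $O(\log^d(1/\epsilon))$ pivots. An $\epsilon$-optimal policy can also be computed in time polynomial in $\log(1/\epsilon)$ (Corollary 5.2).

3. **Heavy traffic.** Consider multiclass scheduling networks in which every station has spare capacity of order $1-\rho$. The error then decays on the scale $N\approx1/(1-\rho)$, up to a logarithmic factor (Theorem 5.3). A single queue shows that this scale cannot be improved (Remark 5.4).

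To our knowledge, these are the first exponential truncation bounds for this class of networks that assume nothing about optimal policies. The main step is to bound the marginal cost of one job under the unknown optimal policy.

### 1.2 Literature Review

Implementable simplex algorithms were given for discounted nonstationary MDPs in [5] and for discounted countable-state MDPs in [11]. Smith and Ryan [19] study a geometric simplex method in infinite dimensions without aiming at implementation. Linear programming formulations of average-cost MDPs and their duality theory are developed in [2, 8, 22]. We need a form of duality with a prescribed upper bound on the relative values, and we prove it directly.

Meyn [14] analyzed policy iteration from a stable initial policy, with applications to networks. Chen and Meyn [3] started value iteration from a Lyapunov function, an idea we use as a boundary condition. Grosof, Maguluri and Srikant [6] proved an $O(1/\sqrt T)$ rate for $T$ steps of natural policy gradient in a class of queueing models. Each of these methods updates infinitely many states per iteration.

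Sennott's approximating sequence method [18] solves finite models. Under hypotheses on those models, it gives convergence of their optimal costs, but not monotone improvement in the original model. The closest precedent for Section 5 is the work of Liu, Xie and Modiano [13], who also use a known stable policy outside a finite set. Their error bound assumes a drift condition for the optimal policies of the truncated models. We derive the needed drift from the network data.

Two negative results give context. Optimal control of closed networks is complete for exponential time [16], and stability of a given scheduling policy is undecidable in general [4].

Several of our tools are standard. Reduction to a finite set through excursions appears in [12], and Lyapunov error bounds for truncated chains in [9]. Assumption A2 is a one-step relative of Whittle's bridging condition [21]. We also use the anti-cycling argument of unichain policy iteration [17], the vanishing discount method [18], and exponential drift estimates in the style of Hajek [7].

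### 1.3 Organization

Section 2 gives the model, assumptions and examples. Section 3 introduces the CILPs and proves strong duality. Section 4 presents the algorithm and proves its convergence. Section 5 gives the rates for networks, and Section 6 lists open questions. The longer proofs for networks are in the appendices.

## 2 Countable-State MDP

### 2.1 Problem Formulation

Fix a reference state $0\in\mathcal S$. Write $P_av(s)=\sum_tp(t|s,a)v(t)$, and let $(X_n,A_n)$ be the state and action in period $n$. The average cost of a policy from a given initial state is
$$\limsup_{n\to\infty}\frac1nE\sum_{i<n}c(X_i,A_i).$$
The letters $\sigma$ and $\tau$ denote stationary deterministic policies.

We are given an initial policy $\sigma^0$. For a finite set $K\ni0$, let $\Sigma_K$ be the set of stationary deterministic policies that agree with $\sigma^0$ outside $K$. Let $\Sigma=\bigcup_K\Sigma_K$.

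**Assumption** *There are a function $W:\mathcal S\to[0,\infty)$ with $W(0)=0$ and a constant $L$ such that:*

**A1** *$P_aW(s)<\infty$ for all $(s,a)$, and*
$$1+c(s,\sigma^0(s))+P_{\sigma^0(s)}W(s)\le W(s)\quad\text{for }s\ne0;$$

**A2** *$\sum_tp(t|s,a)\,(W(s)-W(t))^+\le L\,(1+c(s,a))$ for all $(s,a)$;*

**A3** *every state can be reached from $0$ under some policy, and under each $\sigma\in\Sigma$ some state is accessible from all states.*

A1 is Foster's criterion for the single policy $\sigma^0$. A2 limits how fast $W$ can fall and allows other policies to be unstable. The algorithm does not need to know $L$.

The algorithm may request the numbers $c(s,a)$, $p(t|s,a)$, $W(s)$ and $P_aW(s)$, and the actions $\sigma^0(s)$. A step is *finite* if it uses finitely many requests, arithmetic operations and comparisons.

### 2.2 Examples

**Example 1** (Queueing networks) There are $d$ buffers, $\mathcal S=\mathbb Z_+^d$, and $|s|=\sum_ks_k$. The cost is $c(s)=\sum_kc_ks_k$, where $1\le c_k\le\bar c$.

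There are finitely many activities. Activity $j$ takes a job from buffer $b(j)$ and sends it to buffer $k$ with probability $R_{jk}$, or out of the network with the remaining probability. An action is a vector of efforts $a_j\in[0,1]$. Idling is allowed: the finite set $\mathcal A$ is closed under setting coordinates to zero.

Time is uniformized, so at most one event occurs per period. A job arrives at buffer $k$ with probability $\lambda_k$, and activity $j$ completes with probability $a_j\mu_j$, where $\mu_j>0$ and $\sum_k\lambda_k+\sum_j\mu_j\le1$. A completion at an empty buffer has no effect.

We assume that some $a^0\in\mathcal A$ and $\delta>0$ satisfy
$$\nu_k\triangleq\sum_{j:b(j)=k}a^0_j\mu_j\ \ge\ \lambda_k+\sum_ja^0_j\mu_jR_{jk}+\delta\quad\text{for all }k,\tag{1}$$
and that under $a^0$ every buffer can be reached by an arriving job. The policy $\sigma^0$ always uses $a^0$.

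Condition (1) is the usual requirement of spare capacity [20]. The vector $a^0$ may be a mixture of schedules. Adding mixtures to $\mathcal A$ does not change the optimal cost, since they can be implemented by randomizing. The model covers preemptive multiclass scheduling, controlled routing between buffers, and switches with constraints on simultaneous service. We verify A1–A3 in Section 4.4.

**Example 2** (Discounted MDPs) Consider rewards $r$, a discount factor $\alpha$ and a positive initial distribution $\beta$. Suppose that a weight $w\ge1$ satisfies $|r|\le w$, $\beta^Tw<\infty$, and $\alpha P_aw\le\kappa w$ for all $a$, where $\kappa<1$. This is the one-step case of the setting in [11].

Add a cost-free state $0$ that leads to $\beta$, and send every other state to $0$ with probability $1-\alpha$. With $M=2/(1-\kappa)$, use the costs
$$c=-r+M(w-\alpha P_aw),$$
which lie between $w$ and $(M+1)w$. Then A1–A3 hold with $W=(M+2)w/(1-\kappa)$ off state $0$.

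The mean length of a cycle from $0$ does not depend on the policy. Its mean cost is $M\beta^Tw$ minus the expected discounted reward. Minimizing average cost is therefore the original discounted problem.

### 2.3 Background

We use three standard results about a Markov chain with kernel $P$.

**Proposition 2.1** (Comparison theorem [15]) *Let $F,u,v\ge0$ satisfy $PF+u\le F+v$ outside a set with hitting time $T$. Then*
$$E_s\sum_{n<T}u(X_n)\le F(s)+E_s\sum_{n<T}v(X_n).$$

**Proposition 2.2** (Regeneration [18]) *Suppose that, from every state, the expected time and cost until the next visit to a state $z$ are finite. Then the stationary distribution is unique. It gives each state its expected number of visits per cycle from $z$, divided by the mean cycle length. From every initial state, the expected average cost converges to the stationary mean cost.*

**Proposition 2.3** (Jackson [10]) *In an open Jackson network with loads $\rho_k<1$, the stationary queue lengths are independent, with $P(s_k=n)=(1-\rho_k)\rho_k^n$.*

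Call a policy *stable* if it satisfies the hypothesis of Proposition 2.2.

**Lemma 2.4** *Under A1 and A3, every $\sigma\in\Sigma$ is stable.*

*Proof:* Let $\sigma\in\Sigma_K$. By A1 and Proposition 2.1, the expected time plus cost to reach $K$ from $t\notin K$ is at most $W(t)$. Hence the state in A3 can be chosen in $K$. The chain observed only in $K$ is finite and reaches that state from everywhere. A passage from $s\in K$ back to $K$ has expected time plus cost at most $1+c(s,\sigma(s))+P_{\sigma(s)}W(s)$, which is bounded on $K$. □

For $\sigma\in\Sigma$, let $g_\sigma$ be its average cost and $x_\sigma$ its stationary distribution.

## 3 CILP Formulations

We consider the pair
$$\begin{aligned}\text{(P)}\quad\sup\ &g\\ \text{s.t. }&g+v(s)\le c(s,a)+P_av(s)\quad\text{for all }(s,a),\\&v(0)=0,\quad v\le W,\end{aligned}\tag{2}$$
and
$$\begin{aligned}\text{(D)}\quad\inf\ &c^Tx\\ \text{s.t. }&\sum_ax(s,a)=\sum_{t,a}p(s|t,a)x(t,a)\quad\text{for all }s,\\&\sum_{s,a}x(s,a)=1,\quad x\ge0.\end{aligned}$$
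Let $g^\star$ be the value of (D). For $\sigma\in\Sigma$, the distribution $x_\sigma$ gives the only feasible solution supported on the pairs $(s,\sigma(s))$. It is therefore an extreme point of (D), with objective value $g_\sigma$.

For finite $K\ni0$, let $(\mathrm P_K)$ be the finite LP obtained from (P) by fixing $v=W$ outside $K$ and keeping only the constraints with $s\in K$. Taking $g=0$ and $v=0$ on $K$ is feasible, and the constraints at state $0$ bound $g$. So $(\mathrm P_K)$ has an optimal value $\bar g_K\ge0$.

The next lemma turns a solution of this LP into a policy for the infinite model.

**Lemma 3.1** *Under A1 and A3, solving two finite LPs yields a policy $\tau_K\in\Sigma_K$ with $g^\star\le g_{\tau_K}\le\bar g_K$.*

*Proof:* Among the optimal solutions of $(\mathrm P_K)$, take one that maximizes $\sum_{s\in K}v(s)$. Let $x(s,a)\ge0$ be optimal multipliers in $(\mathrm P_K)$ for the state-action constraints. Dual feasibility gives
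$$\sum_{s\in K,a}x(s,a)=1,\qquad\sum_ax(s,a)\le\sum_{t\in K,a}p(s|t,a)x(t,a)\quad\text{for }s\in K\setminus\{0\}.\tag{3}$$
At $s\in K$, let $\tau_K(s)$ be an action with $x(s,a)>0$ if there is one. Its constraint is tight by complementary slackness. Otherwise choose any action with a tight constraint, and if there is none choose $\sigma^0(s)$.

Suppose first that some constraint at state $0$ is tight. If $s\in K\setminus\{0\}$ has no tight constraint, then $v(s)=W(s)$, since otherwise $v(s)$ could be raised. At such states and outside $K$ we apply A1 and $v\le W$. Thus
$$c(s,\tau_K(s))+P_{\tau_K(s)}v(s)\le v(s)+\bar g_K$$
at every state. Since $v$ is bounded below, summing along the chain gives $g_{\tau_K}\le\bar g_K$.

Suppose next that no constraint at state $0$ is tight. Then $Z=\{s:\sum_ax(s,a)>0\}$ excludes $0$. By (3), the flow into $Z$ is at least one, which is all the flow. Hence $Z$ is closed under $\tau_K$. The constraints used on $Z$ are tight, so the average cost from $Z$ is $\bar g_K$. By Lemma 2.4, $g_{\tau_K}=\bar g_K$.

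In both cases $g_{\tau_K}\ge g^\star$, because $x_{\tau_K}$ is feasible for (D). □

**Theorem 3.2** (Strong duality) *Under A1–A3, (P) has an optimal solution and its value is $g^\star$. If finite sets $K_n\ni0$ increase to $\mathcal S$, then $\bar g_{K_n}\downarrow g^\star$. In particular, $\inf_{\sigma\in\Sigma}g_\sigma=g^\star$.*

*Proof:* We first prove weak duality. Let $(g,v)$ and $x$ be feasible, with $c^Tx<\infty$. Let $(X_n,A_n)$ be the stationary Markov process with marginal distribution $x$. For a function $F$, write $\Delta F=F(X_1)-F(X_0)$.

By A2, $E(\Delta W)^-\le L(1+c^Tx)$. For each $M>0$, stationarity gives $E\,\Delta(W\wedge M)=0$, so
$$E(\Delta(W\wedge M))^+=E(\Delta(W\wedge M))^-\le E(\Delta W)^-.$$
By Fatou's lemma, $E|\Delta W|<\infty$, although $W(X_0)$ need not be integrable.

Put $W_M=(W-M)^+$. Then
$$E|W(X_n)-W(X_0)|\le M+nE|\Delta W_M|.$$
We have $|\Delta W_M|\le|\Delta W|$, and $\Delta W_M\to0$ pointwise as $M\to\infty$. So the left side is $o(n)$. It follows that $E_sW(X_n)=o(n)$ for each state $s$ of positive mass.

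For such a state, iterating (2) gives
$$ng+v(s)\le E_s\sum_{i<n}c(X_i,A_i)+E_sW(X_n).$$
Divide by $n$ and take the lower limit. Averaging over $s$ and using Fatou's lemma gives $g\le c^Tx$.

Next, $\bar g_K$ is nonincreasing in $K$. Indeed, raising $v$ to $W$ outside a smaller set preserves the constraints inside that set. Let $\bar g=\lim_n\bar g_{K_n}$. Lemma 3.1 gives $\bar g\ge g^\star$.

Let $v_n$ be optimal for $(\mathrm P_{K_n})$. If $s\in K_n$, then for all $t$ and $a$,
$$p(t|s,a)v_n(t)\ge v_n(s)-c(s,a)-P_aW(s).$$
Starting from $v_n(0)=0$ and following a path given by A3, we see that $v_n(t)$ is bounded below for each $t$. It is also bounded above by $W(t)$.

A subsequence of $v_n$ therefore converges pointwise to a finite function $v\le W$. Fatou's lemma, applied to $W-v_n$, shows that $(\bar g,v)$ satisfies (2). Weak duality now gives $\bar g\le g^\star$. □

The following standard argument [2] identifies $g^\star$ with the optimum over all policies.

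**Proposition 3.3** *Assume A1–A3, and suppose that $\{s:\min_ac(s,a)\le M\}$ is finite for every $M$. Then, from every initial state, $g^\star$ is the infimum of the average cost over all randomized history-dependent policies.*

*Proof:* For a policy of finite average cost, let
$$x_n(s,a)=\frac1n\sum_{i<n}P(X_i=s,A_i=a).$$
These distributions have bounded cost, so they are tight. A subsequence converges in $l_1$ to a distribution $x$.

Each balance equation holds for $x_n$ up to an error of $1/n$, so $x$ is feasible for (D). By Fatou's lemma, the average cost is at least $c^Tx\ge g^\star$. Theorem 3.2 gives the reverse inequality for the infimum. □

## 4 Simplex Algorithm

### 4.1 Approximating Reduced Costs

Fix a finite set $K\ni0$. Start at $s\in K$, use action $a$, and then follow $\sigma^0$ until the first time $T\ge1$ at which the state is in $K$. Define
$$q(t|s,a)=P(X_T=t),\qquad m(s,a)=ET,\qquad f(s,a)=E\sum_{n<T}c(X_n,A_n).$$
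These quantities are finite by A1.

For $\sigma\in\Sigma_K$, write $q_\sigma,m_\sigma,f_\sigma$ for their values at $a=\sigma(s)$. The matrix $q_\sigma$ has one recurrent class. Let $\pi_\sigma$ be its stationary distribution. Proposition 2.2 gives
$$g_\sigma=\frac{\pi_\sigma^Tf_\sigma}{\pi_\sigma^Tm_\sigma},\qquad x_\sigma(s)=\frac{\pi_\sigma(s)}{\pi_\sigma^Tm_\sigma}\quad\text{for }s\in K.$$
Consequently, the finite system
$$h=f_\sigma-g\,m_\sigma+q_\sigma h,\qquad h(0)=0\tag{4}$$
has a unique solution $(g_\sigma,h_\sigma)$. The *reduced cost* of $(s,a)\in K\times\mathcal A$ is
$$\gamma_\sigma(s,a)=f(s,a)-g_\sigma m(s,a)+\sum_{t\in K}q(t|s,a)h_\sigma(t)-h_\sigma(s).\tag{5}$$
If $h_\sigma$ is extended outside $K$ by the same excursion formula, this is the familiar expression $c(s,a)-g_\sigma+P_ah_\sigma(s)-h_\sigma(s)$.

A *pivot* on $(s,a)$ replaces $\sigma(s)$ by $a$.

**Proposition 4.1** *Under A1 and A3, all $\sigma,\tau\in\Sigma_K$ satisfy*
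$$g_\tau-g_\sigma=\sum_{s\in K}x_\tau(s)\gamma_\sigma(s,\tau(s)).\tag{6}$$
*A pivot with negative reduced cost does not increase the average cost. It strictly decreases it if the pivot state is recurrent under the new policy. No sequence of such pivots within $\Sigma_K$ repeats a policy.*

*Proof:* Multiply (5), with $a=\tau(s)$, by $\pi_\tau(s)$ and sum over $K$. This gives (6) and the two claims about cost.

A repetition could involve only pivots that leave the cost unchanged. Let such a pivot on $(s,a)$ lead from $\sigma$ to $\tau$. Then $s$ is transient for $q_\tau$, so $q_\sigma$ and $q_\tau$ have the same recurrent class. Renormalize $h_\sigma$ and $h_\tau$ to vanish at a fixed state $z$ of this class. Their difference $u=h_\sigma-h_\tau$ satisfies
$$u=q_\tau u-\gamma_\sigma(s,a)\mathbf 1_{\{s\}},\qquad u(z)=0.$$
Thus $u$ is $-\gamma_\sigma(s,a)$ times the expected number of visits to $s$ before reaching $z$. So $u\ge0$ and $u(s)>0$.

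Along consecutive pivots of this kind, $z$ can be kept fixed, and the sum of the relative values over $K$ strictly decreases. This rules out repetition. □

The quantities $q,m,f$ depend on infinitely many data. The next lemma shows that finitely many suffice for any prescribed accuracy.

**Lemma 4.2** *Under A1–A3, for any $\sigma\in\Sigma_K$ and $\epsilon>0$, a finite computation gives all the reduced costs (5) with certified error at most $\epsilon$.*

*Proof:* Take a finite set $K'\supset K$ and stop the excursion at
$$T'=\min\{n\ge1:X_n\notin K'\setminus K\}.$$
Define $q'$ (on $K$), $m'$ and $f'$ using $T'$ in place of $T$, and put
$$e(s,a)=E[W(X_{T'});\,X_{T'}\notin K'].$$
All four quantities are obtained from finite linear systems on $K'\setminus K$. These systems are nonsingular because $\sigma^0$ reaches $0$. The tail sums needed for $e$ are found by subtracting finite sums from $P_aW$.

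By A1, the strong Markov property, and $W\ge1$ off state $0$,
$$0\le m-m'\le e,\qquad0\le f-f'\le e,\qquad\sum_{t\in K}|q(t|\cdot)-q'(t|\cdot)|\le e.$$

We claim that $e\to0$ as $K'\uparrow\mathcal S$. Let $T_0$ be the hitting time of $0$, and define
$$U(t)=E_t^{\sigma^0}\sum_{n<T_0}(1+c(X_n,A_n))\le W(t).\tag{7}$$
Along a path from $t$ to $0$, the decreases of $W$ add up to at least $W(t)$. Hence A2 gives $W\le LU$.

Now continue the excursion under $\sigma^0$ until it reaches $0$, and let $Z$ be the time plus cost accumulated after its first step. Then $EZ\le P_aW(s)<\infty$ and
$$e(s,a)\le L\,E[Z;\,X_{T'}\notin K'].$$
The path is almost surely finite, so the claim follows by dominated convergence.

We thus have approximations to the coefficients of the nonsingular system (4), with known errors tending to zero. The usual perturbation bound for a matrix inverse, applied at the approximate matrix, gives known errors tending to zero in (4) and (5). Enlarge $K'$ until these are at most $\epsilon$. □

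### 4.2 Simplex Algorithm

Choose finite sets $0\in K_1\subset K_2\subset\cdots$ with union $\mathcal S$, and put $\epsilon_n=2^{-|K_n|}$. The algorithm has two versions. *Full pricing* considers every variable in the current set. *Guided pricing* considers only those suggested by Lemma 3.1.

**A simplex algorithm for average-cost MDPs**

1. Initialize: set $\sigma:=\sigma^0$ and $n:=1$.
2. Begin stage $n$. Under full pricing, let $\mathcal C=K_n\times\mathcal A$. Under guided pricing, let $\mathcal C=\{(s,\tau_{K_n}(s)):s\in K_n\}$.
3. Compute estimates $\tilde\gamma$ of $\gamma_\sigma$ on $\mathcal C$ with error at most $\epsilon_n/2$.
4. If some pair in $\mathcal C$ has $\tilde\gamma(s,a)<-\epsilon_n/2$, pivot on any such pair and go to Step 3. Otherwise set $n:=n+1$ and go to Step 2.

The current policy is stored as a finite list of changes to $\sigma^0$.

### 4.3 Proof of Convergence

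**Theorem 4.3** *Under A1–A3, both versions of the algorithm have the following properties.*

*(1) Every step and every stage is finite, and every policy produced is stable.*

*(2) The average costs are nonincreasing and converge to $g^\star$.*

*(3) At the end of stage $n$, $g_\sigma\le\bar g_{K_n}+\epsilon_n$.*

*Under full pricing, stage $n$ ends with $g_\sigma\le\min_{\tau\in\Sigma_{K_n}}g_\tau+\epsilon_n$. Under guided pricing, stage $n$ has at most $|K_n|$ pivots.*

*Proof:* Steps are finite by Lemmas 3.1 and 4.2, and the policies are stable by Lemma 2.4. Each pivot has a negative true reduced cost. By Proposition 4.1, costs do not increase and no policy repeats within a stage. Since $\Sigma_{K_n}$ is finite, the stage ends.

Under guided pricing, a pivot at $s$ makes the only candidate at $s$ basic. Its reduced cost is then zero for the rest of the stage. This gives the bound $|K_n|$.

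When the stage ends, $\gamma_\sigma\ge-\epsilon_n$ on $\mathcal C$. By (6), $g_\sigma\le g_\tau+\epsilon_n$ for every $\tau\in\Sigma_{K_n}$ whose pairs on $K_n$ lie in $\mathcal C$. This covers $\tau_{K_n}$ in both versions, and all of $\Sigma_{K_n}$ under full pricing. Lemma 3.1 and Theorem 3.2 complete the proof. □

### 4.4 Examples (continued)

**Example 1 (continued)** Under $\sigma^0$, the network is a Jackson network with service rates $\nu$ and some routing matrix $\bar R$. Condition (1) reads $\nu\ge\lambda+\nu\bar R+\delta\mathbf 1$.

Since $\sum_k\nu_k\le1$, we have $d\delta\le1$ and $\nu\bar R\le(1-\delta)\nu$. The network is therefore open. Its throughputs $\lambda(I-\bar R)^{-1}$ are positive and at most $\nu-\delta\mathbf 1$. Proposition 2.3 gives
$$x_{\sigma^0}(0)\ge\delta^d,\qquad g^\star\le g_{\sigma^0}\le\bar c/\delta.\tag{8}$$

Let $p_0$ be the least positive number among $\lambda_k$, $a^0_j\mu_jR_{jk}$ and $a^0_j\mu_j(1-\sum_kR_{jk})$. Define
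$$\Lambda=\frac{\bar c}{\delta}\,(\delta p_0)^{-d}.\tag{9}$$

By (1), the drift of $\sum_ks_k^2$ under $\sigma^0$ is at most $2-2\delta|s|$. So $W_1(s)=(2\bar c/\delta)\sum_ks_k^2$ satisfies
$$1+c(s)+P_{a^0}W_1(s)-W_1(s)\le\frac{4\bar c}{\delta}-2\bar c|s|\quad\text{for }s\ne0.\tag{10}$$

It remains to correct the drift where $|s|<2/\delta$. Let $\psi_k\le d$ be the least number of services that can take a job from buffer $k$ out of the network under $a^0$. Put $\psi(s)=\sum_k\psi_ks_k$ and $\omega=p_0/2$.

From any $s\ne0$, $\psi$ falls by one with probability at least $p_0$. Hence $P_{a^0}\omega^\psi\ge2\omega^\psi$ off state $0$. Therefore A1 holds with
$$W=W_1+B_0(1-\omega^\psi),\qquad B_0=\frac{4\bar c}{\delta}\,\omega^{-d\lceil2/\delta\rceil}\le e^{5\Lambda}.\tag{11}$$
The last inequality uses $d\lceil2/\delta\rceil\le3/\delta^2$ and $\ln(2/p_0)\le1/p_0$.

One transition lowers $W$ by at most $(4\bar c/\delta)|s|+B_0$, which gives A2.

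For A3, note that $\sigma^0$ is irreducible. Let $S_N=\{s:|s|\le N\}$ and $\sigma\in\Sigma_{S_N}$, and choose $k$ with $\lambda_k>0$. From any state, $N+1$ jobs can arrive at buffer $k$. The original jobs can then leave one by one while the state stays outside $S_N$. So $(N+1)e_k$ is accessible from all states.

Proposition 3.3 also applies, so the algorithm converges to the optimal average cost of the network.

**Example 3** (A2 cannot be dropped) Let $\mathcal S=\{0,1,\dots\}$. State $0$ leads to state $1$ at no cost. At $s\ge1$ there are two actions. *Reset* costs $3^s$ and leads to $0$. *Wait* costs $s$ and leads to $0$ or $s+1$ with equal probabilities.

Let $\sigma^0$ always reset. Then A1 holds with $W(s)=3^s+1$ for $s\ge1$, and A3 and the growth condition of Proposition 3.3 hold too.

We have $g_{\sigma^0}=3/2$, and the reduced cost of waiting at $s$ is $s+3^s/2-3/4>0$. By (6), no finite change to $\sigma^0$ improves it. Yet always waiting has mean cycle cost $4$ and mean cycle length $3$, so its average cost is $4/3$.

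## 5 Convergence Rate for Queueing Networks

Throughout this section the model is Example 1, $W$ is given by (11), and $K_n=S_{2^n}$.

**Theorem 5.1** *For every network of Example 1 and every $N\ge16\Lambda^{3/2}$,*
$$0\le\bar g_{S_N}-g^\star\le2\left(2\Lambda(N+1)^2+e^{5\Lambda}\right)\exp\left(-\frac{N}{512\Lambda^{5/2}}\right).$$

*Proof:* In Appendices A and B.

**Corollary 5.2** *There is an absolute constant $C$ such that the following hold for every network of Example 1 and $0<\epsilon\le1/2$. Put $M=(C\Lambda^4\ln(1/\epsilon))^d$.*

*(1) Under guided pricing, the algorithm reaches average cost at most $g^\star+\epsilon$ within $M$ pivots.*

*(2) Suppose that the data, including $a^0$ and $\delta$, are rational and that $\mathcal A$ is listed explicitly. Then a stable $\epsilon$-optimal policy, and $g^\star$ to within $\epsilon$, can be computed in time polynomial in $M$ and the input length.*

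*For fixed $d$, the bound $M$ is polynomial in $\bar c$, $1/\delta$, $1/p_0$ and $\ln(1/\epsilon)$.*

*Proof:* Let $N$ be the least power of two above $C_0\Lambda^4\ln(1/\epsilon)$. For a large enough absolute constant $C_0$, both the bound in Theorem 5.1 and $2^{-|S_N|}$ are at most $\epsilon/2$. By Theorem 4.3, the stages through $S_N$ achieve accuracy $\epsilon$ and use at most $2(2N)^d$ pivots. This proves (1).

For (2), compute $\bar g_{S_N}$ and $\tau_{S_N}$ by Lemma 3.1, using a polynomial-time LP algorithm. The LPs have $O(|\mathcal A|(N+1)^d)$ constraints. Their coefficients have length polynomial in $N$ and the input length. □

The constant $\Lambda$ grows at least like $\delta^{-d-1}$ as the spare capacity vanishes. For classical scheduling networks we can replace it in the exponent by the natural heavy-traffic scale.

A *multiclass network* is the following case of Example 1. Each buffer $k$ has one activity, also indexed by $k$, and belongs to a station $i(k)$. A schedule serves at most one buffer per station, at full effort. The routing matrix $R$ has spectral radius less than one. With $G=(I-R)^{-1}$, the workloads and loads are
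$$w_{ik}=\sum_{l:i(l)=i}\frac{G_{kl}}{\mu_l},\qquad w_i(s)=\sum_kw_{ik}s_k,\qquad\rho_i=w_i(\lambda).$$
We assume that every $\rho_i<1$ and that every buffer can be reached by an arriving job. Put
$$\eta=\min_i(1-\rho_i),\qquad\chi=\frac{\max_i(1-\rho_i)}{\eta}.$$
We choose
$$\delta=\frac{\eta}{2\max_iw_i(\mathbf 1)},\qquad a^0_k=\frac{((\lambda+\delta\mathbf 1)G)_k}{\mu_k}.$$
Then (1) holds, and station $i$ uses total effort $\rho_i+\delta w_i(\mathbf 1)<1$. The actions are the schedules, together with $a^0$ and the vectors obtained from it by setting coordinates to zero.

**Theorem 5.3** *Fix the stations, service rates, routing matrix and holding costs of a multiclass network, and a positive lower bound on the nonzero arrival rates. There is a constant $C$, otherwise independent of the arrival rates, such that for all $N\ge1$,*
$$\min_{\sigma\in\Sigma_{S_N}}g_\sigma-g^\star\le C\eta^{-d-1}N^2\exp\left(-\frac{\eta N}{C\chi^2}\right).$$
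*Consequently, for $0<\epsilon\le1/2$, the algorithm with full pricing reaches accuracy $\epsilon$ while pivoting only at states with*
$$|s|=O\left(\frac{\chi^2}{\eta}\ln\frac1{\eta\epsilon}\right).$$

*Proof:* In Appendix C.

In balanced heavy traffic $\chi$ stays bounded, which gives the bound in the abstract. In all cases $\chi\le1/\eta$, so the power of $1/\eta$ is at most three, whatever the number of buffers.

**Remark 5.4** The order $\eta^{-1}\ln(1/\epsilon)$ is necessary already for one queue with $c(s)=s$ and load $\rho=\lambda/\mu\ge1/2$.

Full effort has average cost $g^\star=\lambda/(\mu-\lambda)$ and relative values $h(s)=s(s+1)/(2(\mu-\lambda))$. A policy $\sigma$ that serves at rate $\mu(s)$ satisfies
$$c(s)+P_{\sigma(s)}h(s)-h(s)=g^\star+\frac{(\mu-\mu(s))s}{\mu-\lambda}.$$
If $\sigma\in\Sigma_{S_N}$, then $\mu(s)=(\lambda+\mu)/2$ for $s>N$. Its stationary distribution has a geometric tail and stochastically dominates the one under full effort. Averaging the identity gives
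$$g_\sigma-g^\star\ge\frac12\sum_{s>N}x_\sigma(s)\ge\frac{\rho^{N+1}}2.$$

## 6 Discussion and Future Research

In [11], one contraction both controls the pricing error and ensures that a policy with no improving pivot is optimal. Here A1 bounds the excursions outside a finite set. A2 makes those bounds converge and rules out the false optimum of Example 3.

Several questions remain open. Our pivot count is for guided pricing only, and we have no comparable count for Dantzig's rule under full pricing. The running time in Corollary 5.2 is that of the finite LPs; we have not bounded the time spent certifying the intermediate pivots. We do not know whether the factor $\chi^2$ is needed in Theorem 5.3, or whether that theorem extends to all networks of Example 1. Finally, removing the unichain condition would require pivots that can handle several recurrent classes using finite data.

## A Relative Values and Exit Times

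**Lemma A.1** *In Example 1 there are a number $\hat g\in[0,g^\star]$ and a function $h$ with $h(0)=0$ such that, for all $s$ and $k$,*
$$\hat g+h(s)=c(s)+\min_aP_ah(s),\tag{12}$$
$$0\le h(s+e_k)-h(s)\le\Lambda(|s|+1).\tag{13}$$
*In particular, $0\le h(s)\le\Lambda|s|^2$.*

*Proof:* Let $V_\alpha$ be the optimal cost with discount factor $\alpha<1$. It is finite because $|X_n|\le|X_0|+n$. Since costs are nonnegative and $\mathcal A$ is finite, $V_\alpha$ satisfies the optimality equation and is the limit of value iteration from zero [18].

Using the same action and the same event at $s$ and $s+e_k$ leads to states that are still ordered coordinatewise. Value iteration therefore preserves monotonicity, and $V_\alpha(s)\le V_\alpha(s+e_k)$.

Let $t_k$ and $u_k$ be the expected time and cost to reach $0$ from $e_k$ under $\sigma^0$. A cycle from $0$ visits $e_k$ with probability at least $p_0^d$. By (8) and Proposition 2.2,
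$$t_k\le(\delta p_0)^{-d},\qquad u_k\le\Lambda.\tag{14}$$

From $s+e_k$, set the jobs of $s$ aside. Apply $\sigma^0$ to the remaining job and all new arrivals, idling at buffers that hold none of these. When all of them have left, the state is exactly $s$. Hence
$$V_\alpha(s+e_k)\le u_k+\bar c|s|t_k+V_\alpha(s)\le V_\alpha(s)+\Lambda(|s|+1).$$

For every $\sigma\in\Sigma$, monotonicity gives
$$V_\alpha(0)\le\sum_sx_\sigma(s)V_\alpha(s)\le\frac{g_\sigma}{1-\alpha}.$$
By Theorem 3.2, $(1-\alpha)V_\alpha(0)\le g^\star$.

Choose a sequence $\alpha\uparrow1$ along which $(1-\alpha)V_\alpha(0)\to\hat g$ and $V_\alpha-V_\alpha(0)\to h$ pointwise. Each state has finitely many successors, so the optimality equation passes to the limit and gives (12). □

Let $\sigma^\star$ attain the minimum in (12), and let $P$ be its kernel. Let $\zeta$ be the exit time from $S_N$ under $\sigma^\star$, starting at $0$. Any $N+1$ consecutive arrivals force an exit, so $1\le E\zeta<\infty$.

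**Lemma A.2** *(1) If $(\mathrm P_{S_N})$ is formed with any function $W$ satisfying A1, then*
$$\bar g_{S_N}\le g^\star+\frac{\max_{|s|=N+1}W(s)}{E\zeta}.$$

*(2) If $F\ge0$, $F(0)\le M$, and $PF\le F+M$ on $S_N$ for some $M>0$, then*
$$E\zeta\ge\frac{\min_{|s|=N+1}F(s)}{2M}.$$

*Proof:* Sum the constraints of $(\mathrm P_{S_N})$ along the chain up to time $\zeta$, and then use (12). This gives
$$\bar g_{S_N}E\zeta\le E\sum_{n<\zeta}c(X_n)+EW(X_\zeta)=\hat gE\zeta-Eh(X_\zeta)+EW(X_\zeta).$$
Since $h\ge0$ and $\hat g\le g^\star$, part (1) follows. For part (2),
$$EF(X_\zeta)\le M+ME\zeta\le2ME\zeta.$$
Optional stopping is valid in both cases, because only finitely many states are involved and $E\zeta<\infty$. □

## B Proof of Theorem 5.1

Put
$$r=\frac N{4\sqrt\Lambda}\ge4\Lambda,\qquad\theta=\frac r{8\Lambda^2N^2},\qquad F=e^{\theta h}.$$
By (8), $\hat g\le\Lambda$. By (13), a transition from $S_N$ changes $h$ by at most $2\Lambda N$. For a transfer between buffers, this holds because the change is a difference of two increments in (13).

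If $r-1\le|s|\le N$, then $Ph(s)-h(s)=\hat g-c(s)\le-r/2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$\frac{PF(s)}{F(s)}\le1-\frac{\theta r}2+4\theta^2\Lambda^2N^2=1.$$
If $|s|<r-1$, every successor $t$ has $h(t)\le\Lambda r^2=N^2/16$. So Lemma A.2(2) applies with $M=e^{\theta N^2/16}$.

Now let $|s|=N+1$. During the first $\lceil N/2\rceil$ periods from $s$, there are at least $N/2$ jobs, so $c-\hat g\ge N/4$. Iterating (12) and using $h\ge0$ gives $h(s)\ge N^2/8$. Therefore
$$E\zeta\ge\frac12e^{\theta N^2/16}=\frac12\exp\left(\frac N{512\Lambda^{5/2}}\right).$$
By (11), $W(s)\le2\Lambda|s|^2+e^{5\Lambda}$. Lemma A.2(1) gives the upper bound in the theorem, and Lemma 3.1 gives the lower bound. □

## C Proof of Theorem 5.3

All constants below depend only on the data fixed in the theorem. In particular, $p_0$ is bounded below, so $\Lambda=O(\eta^{-d-1})$. Also $\hat g=O(1/\eta)$ by (8).

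The quantity $P_ah(s)$ is affine in $a$, and every action is a mixture of schedules. We may therefore take $\sigma^\star$ to use only schedules and never to serve an empty buffer. Let $\iota_i(s)$ equal $1$ if station $i$ idles under $\sigma^\star(s)$, and $0$ otherwise. The definition of workload gives
$$Pw_i-w_i=\rho_i-1+\iota_i.\tag{15}$$

Let $n_k=\sum_lG_{kl}$, so that $n_k=1+\sum_lR_{kl}n_l$. Put $\bar n=\max_kn_k$ and $\bar w=\max_{i,k}w_{ik}$. Note that $\bar w\ge1/\mu_k\ge1$ for every $k$. Define
$$C_1=4d\bar w,\qquad C_2=\bar w(C_1+1),\qquad C_3=2\bar c\,\bar nC_2,$$
$$B=C_2\bar n\chi(\hat g+1),\qquad\Phi=\sqrt{\chi\eta h+B^2}.$$
Concavity of the square root and (12) give
$$P\Phi-\Phi\le\frac{\chi\eta(\hat g-c)}{2\Phi}\le\frac{\eta}{2C_2\bar n}.\tag{16}$$

**Step 1: a lower bound on $\Phi$.** We claim that
$$|s|\le C_1\Phi(s).\tag{17}$$
This is immediate if $|s|\le C_1\hat g$, so suppose otherwise.

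Some station has $w_i(s)\ge|s|/d$. By (15), $E_sw_i(X_n)\ge|s|/d-n\chi\eta$. Since $c\ge w_i/\bar w$, for $n<|s|/(2d\chi\eta)$ we have
$$E_sc(X_n)-\hat g\ge\frac{|s|}{2d\bar w}-\hat g\ge\frac{|s|}{4d\bar w}.$$
Iterating (12) over these periods gives $\chi\eta h(s)\ge|s|^2/(8d^2\bar w)$, which implies (17).

**Step 2: the marginal cost of one job.** Let $D(s,k)=h(s+e_k)-h(s)$. Add a tagged job to the network run by $\sigma^\star$, and serve it only when its station would otherwise idle.

Until this job leaves, the pair formed by the untagged state and the tagged job's buffer has the substochastic kernel
$$QH(s,k)=P[H(\cdot,k)](s)+\iota_{i(k)}(s)\mu_k\Big(\sum_lR_{kl}H(s,l)-H(s,k)\Big).$$
The kernel is nonnegative because $P$ has holding probability at least $\mu_k$ when station $i(k)$ idles.

Use the corresponding schedule in (12) at $s+e_k$, and subtract (12) at $s$. This gives
$$D\le\bar c+QD.\tag{18}$$

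Let $\Psi(s,k)=w_{i(k)}(s)+C_2n_k\Phi(s)$. By (15) and (16),
$$Q\Psi-\Psi\le-\frac\eta2+\iota_{i(k)}(s)\big[1+\mu_k(\bar w|s|-C_2\Phi(s))\big].$$
By (17), the bracket is at most $1-\mu_k\bar w\Phi(s)\le0$. Proposition 2.1 shows that the tagged job's sojourn time $T$ satisfies $ET\le2\Psi/\eta$.

Iterating (18) and using (13), we get
$$D(s,k)\le\bar c\,ET+\Lambda(|s|+n+1)\Pr(T>n).$$
The last term tends to zero because $ET<\infty$. Since $\Psi\le2C_2\bar n\Phi$, it follows that $D\le2C_3\Phi/\eta$. Hence
$$0\le\Phi(s+e_k)-\Phi(s)\le\frac{\chi\eta D(s,k)}{2\Phi(s)}\le C_3\chi.\tag{19}$$

**Step 3: the exit time.** By (19), each transition changes $\Phi$ by at most $C_3\chi$, and
$$\Phi(s)\le C_3\chi(\hat g+1+|s|).$$
Put $\theta=\eta/(8C_3^3\chi^2)$ and $F=e^{\theta\Phi}$.

If $|s|\ge2(\hat g+1)$, the first inequality in (16) gives $P\Phi(s)-\Phi(s)\le-\eta/(8C_3)$. Therefore
$$\frac{PF(s)}{F(s)}\le1-\frac{\theta\eta}{8C_3}+\theta^2C_3^2\chi^2=1.$$
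If $|s|<2(\hat g+1)$, then $\theta\Phi\le\eta(\hat g+1)=O(1)$ at $s$ and at all its successors.

Thus Lemma A.2(2) applies with a constant $M$. Together with (17), it gives
$$E\zeta\ge\frac1{2M}\exp\left(\frac{\eta N}{8C_1C_3^3\chi^2}\right).\tag{20}$$

**Step 4: the cost of an exit.** The function $U$ in (7) satisfies A1 with equality. We show that $U(s)\le6\Lambda|s|^2$.

Consider the policy that releases the initial jobs one at a time, as in Lemma A.1. After each release it applies $\sigma^0$ to the released job and the new arrivals until all of them have left. By (14), it empties the network at a time $T^\circ$ with $ET^\circ\le|s|(\delta p_0)^{-d}$.

The policy $\sigma^0$ can be coupled with this one so that it empties the network no later. This is a known monotonicity property of Jackson networks [1], and we recall the argument. Give both systems the same arrivals and service opportunities. At each buffer, route successive completed services by a common list. Let $y(n)$ and $y^\circ(n)$ be the vectors of completed service counts under $\sigma^0$ and the releasing policy.

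First, $y(n)\ge y^\circ(n)$ by induction on $n$. Indeed, if the counts agree at a buffer, the $\sigma^0$ system has at least as many jobs there, so it uses every opportunity that the other system uses.

Second, $y(n)\le y^\circ(T^\circ)$ for $n\le T^\circ$. A first violation would need a further service at a buffer $k$ whose count already equals $y_k^\circ(T^\circ)$. Up to that moment, the buffer has received no more jobs than it receives in the releasing system by time $T^\circ$. It is therefore empty, and the service cannot occur.

The counts thus agree at time $T^\circ$, so $T_0\le T^\circ$. By (10) and Proposition 2.1,
$$U(s)\le W_1(s)+\frac{4\bar c}\delta E_sT_0\le6\Lambda|s|^2.$$

Finally, apply Lemma 3.1 and Lemma A.2(1) with $U$ in place of $W$. They give
$$\min_{\sigma\in\Sigma_{S_N}}g_\sigma-g^\star\le\frac{6\Lambda(N+1)^2}{E\zeta}.$$
Combining this with (20) and $\Lambda=O(\eta^{-d-1})$ proves the error bound. The statement about the algorithm follows from Theorem 4.3 and $\chi\le1/\eta$. □
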